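# A Short Finite-Sample Analysis of the SPSA Actor-Critic for Mean-Variance Optimization in a Discounted MDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sangadi, Prashanth and Jagannathan give an $O(n^{-1/4})$ stationarity bound for $n$ iterations of a mean-variance actor-critic algorithm. Its critic is temporal difference (TD) learning with linear function approximation, and its actor uses simultaneous perturbation stochastic approximation (SPSA). We give a short, self-contained proof of this theorem for the same algorithm and the same range of critic step sizes. The critic is handled by one orthogonal sum, smoothness by differentiating the law of a finite trajectory, and the actor by one pathwise inequality. The proof needs no projection, mixing estimate or policy gradient theorem. It also shows that a larger actor step size gives the rate $O(n^{-1/2})$.

## 1 Introduction

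A reinforcement learning (RL) agent that maximizes its expected return may settle on a policy whose return fluctuates widely. A classical remedy is to penalize the variance of the return. For discounted Markov decision processes (MDPs), Prashanth and Ghavamzadeh (2016) proposed an actor-critic method of this kind and proved asymptotic convergence. Sangadi, Prashanth and Jagannathan (2025), cited below as [SPJ], analyzed a variant called MV-SPSA-AC. Their main result, [SPJ, Theorem 4.3], bounds the expected squared gradient of the Lagrangian by $O(n^{-1/4})$.

**Main Contributions.** We reprove that theorem from first principles, including the critic bound and the smoothness property on which it rests. Table 1 lists the simplifications.

| Component | Proof in [SPJ] | Proof here |
|---|---|---|
| Critic | Blockwise covariance estimates, a last-iterate bound, and a lemma on correlations between iterates | One operator-norm bound and one orthogonal sum |
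| Smoothness | Two policy gradient theorems, geometric mixing, and imported Lipschitz bounds for visitation distributions and value gradients | One estimate for finite trajectories, covering both moments |
| Actor | Separate estimates for the biases and the second moment of the gradient estimators | One pathwise inequality along the perturbation direction |

*Table 1: Ingredients of the two proofs.*

The delicate point is that the actor multiplies two critic outputs. The usual descent argument squares this product, so it needs bounded outputs or fourth moments. The proof in [SPJ] bounds the outputs as it bounds the true values, although unprojected TD iterates need not obey those bounds. We use instead that the Lagrangian is Lipschitz as well as smooth. The product of two critic errors then enters only through its absolute value, and a mean-squared bound for the critic suffices.

**Related Work.** We know of no other proof of [SPJ, Theorem 4.3]. The tools we use have the following precedents.

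**Critic.** Mean-square contraction and expansion in random matrix products are standard in linear stochastic approximation (Lakshminarayanan and Szepesvári, 2018; Patil et al., 2023), and [SPJ] uses both. Those analyses bound individual iterates and then their correlations. We group the averaged error by noise term, as Polyak and Juditsky (1992) do for a deterministic matrix. With random matrices, the groups remain orthogonal when one conditions on the later samples.

**Actor-Critic.** Differentiating trajectory likelihoods is a familiar route to smoothness of the expected return; see, e.g., Yuan et al. (2022). The descent framework is that of Ghadimi and Lan (2013). We compare a finite difference with a directional derivative as in Nesterov and Spokoiny (2017), and complete a square as in Ajalloeian and Stich (2020).

Bhavsar and Prashanth (2020) analyze biased zeroth-order oracles. Vijayan and Prashanth (2023) prove smoothness of the mean-variance objective for episodes of bounded length, and an $O(n^{-1/2})$ rate for a Monte Carlo method. These two works require second-moment bounds on the gradient or risk estimator, which here would involve fourth moments of the critic.

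## 2 Problem formulation

The MDP has finite state and action spaces, transition probabilities $\mathbb P(s'|s,a)$, rewards $r(s,a)$, discount factor $\gamma\in(0,1)$ and start state $s_0$. Let $\{\pi_\theta:\theta\in\mathbb R^d\}$ be a family of stationary randomized policies, and let $\mathbb E_\theta$ denote expectation over a trajectory of $\pi_\theta$ from $s_0$. The value and the square-value are

$$
J(\theta)=\mathbb E_\theta\Big[\sum_{i\ge0}\gamma^i r(s_i,a_i)\Big],\qquad
U(\theta)=\mathbb E_\theta\Big[\Big(\sum_{i\ge0}\gamma^i r(s_i,a_i)\Big)^2\Big].
$$

For a variance threshold $c_0$ and a fixed multiplier $\lambda\ge0$, the goal is to minimize the Lagrangian

$$
L(\theta)=-J(\theta)+\lambda\big(U(\theta)-J(\theta)^2-c_0\big).
$$

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

## 3 Mean-variance TD-critic

Fix a policy $\pi$. The critic approximates the value and square-value at a state $s$ by $\phi_v(s)^\top v$ and $\phi_u(s)^\top u$. The next two assumptions collect Assumptions 1, 3, 4 and 5 of [SPJ].

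**Assumption 1.** The chain induced by $\pi$ is irreducible, with stationary distribution $\chi$. The critic's samples $(x_t,a_t,x_t')$ are i.i.d. with law $\chi(x)\pi(a|x)\mathbb P(x'|x,a)$.

**Assumption 2.** For all $s,a$, we have $\|\phi_v(s)\|\le B_v$, $\|\phi_u(s)\|\le B_u$ and $|r(s,a)|\le R_{\max}$.

**Basic algorithm.** With $w_t=(v_t,u_t)$ and $r_t=r(x_t,a_t)$, Algorithm 1 of [SPJ] is the recursion

$$
w_{t+1}=w_t+\beta(b_t-M_tw_t),\qquad b_t=\big(r_t\phi_v(x_t),\ r_t^2\phi_u(x_t)\big),\tag{1}
$$

where

$$
M_t=\begin{pmatrix}
\phi_v(x_t)\big(\phi_v(x_t)-\gamma\phi_v(x_t')\big)^\top&0\\
-2\gamma r_t\,\phi_u(x_t)\phi_v(x_t')^\top&\phi_u(x_t)\big(\phi_u(x_t)-\gamma^2\phi_u(x_t')\big)^\top
\end{pmatrix}.
$$

For a batch size $m$ and a tail index $0\le k<m$, it returns

$$
w_{k+1:m}=\frac1N\sum_{t=k+1}^m w_t,\qquad N=m-k.
$$

Put $M=\mathbb E M_t$ and $\xi=\mathbb E b_t$. Let $\mu$ be the smallest eigenvalue of $(M+M^\top)/2$, or any lower bound on it. The step-size condition of [SPJ] is

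$$
0<\beta\le\frac{\mu}{c},\qquad
c=\max\big\{4B_v^4+4\gamma^2R_{\max}^2B_u^2B_v^2,\ 4B_u^4\big\}+2\gamma R_{\max}B_u^2(B_v^2+B_u^2).\tag{2}
$$

This condition requires $\mu>0$, so the TD fixed point $\bar w=(\bar v,\bar u)=M^{-1}\xi$ exists.

**Bounds for the TD-critic.** The actor analysis needs only the following estimate, proved in Section 6.

**Theorem 3.1.** *Let Assumptions 1–2 and condition (2) hold, and let $w_0$ be independent of the samples. If $\sigma\ge\|b_t-M_t\bar w\|_{L^2}$, then*

$$
\|w_{k+1:m}-\bar w\|_{L^2}\le\frac{2e^{-k\beta\mu/2}}{\beta\mu N}\,\|w_0-\bar w\|_{L^2}+\frac{2\sigma}{\mu\sqrt N}.
$$

Squaring recovers [SPJ, Theorem 3.2], with the constant 8 in place of 10.

## 4 SPSA-based Actor

Let $\psi_\theta(s,a)=\nabla\log\pi_\theta(a|s)$. The next two assumptions are Assumptions 7(i)–(ii) and 8 of [SPJ].

**Assumption 3.** For all $s,a,\theta,\theta'$, we have $\|\psi_\theta(s,a)\|\le C_\psi$ and $\|\psi_\theta(s,a)-\psi_{\theta'}(s,a)\|\le L_\psi\|\theta-\theta'\|$.

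**Assumption 4.** The TD fixed point of $\pi_\theta$ satisfies $\phi_v(s_0)^\top\bar v(\theta)=J(\theta)$ and $\phi_u(s_0)^\top\bar u(\theta)=U(\theta)$.

**Basic algorithm.** MV-SPSA-AC takes an actor step size $\alpha$ and a perturbation constant $p$. For $t=0,\dots,n-1$ it does the following.

1. Draw $\Delta$ uniformly from $\{\pm1\}^d$, independently of the past.
2. Run (1) on fresh samples for $\pi_{\theta_t}$, and set $\hat J=\phi_v(s_0)^\top v_{k+1:m}$ and $\hat U=\phi_u(s_0)^\top u_{k+1:m}$. Obtain $\hat J^+$ and $\hat U^+$ in the same way for $\pi_{\theta_t+p\Delta}$.
3. Update

$$
\theta_{t+1}=\theta_t-\alpha D\Delta,\qquad
D=\lambda\,\frac{\hat U^+-\hat U}{p}-(1+2\lambda\hat J)\,\frac{\hat J^+-\hat J}{p}.\tag{3}
$$

The output is $\theta_R$, where $R$ is an independent uniform index in $\{1,\dots,n\}$. Since $1/\Delta_i=\Delta_i$, this is exactly Algorithm 2 of [SPJ].

Each critic call may start from a fixed vector or, more generally, from a vector determined by the past with $\|w_0\|_{L^2}\le W$. Condition (2) is imposed on every policy that the critic evaluates. The corresponding eigenvalues are then all at least $c\beta$, so we may fix a common lower bound $\mu\ge c\beta$ without a further assumption.

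**Main results.** Both statements below are proved in Section 7.

**Lemma 4.1.** *Under Assumptions 2–3 there is a constant $K$, depending only on $\gamma,R_{\max},C_\psi,L_\psi,\lambda$, such that $|J|\le K$ and $\sup L-\inf L\le K$, and such that $\nabla J$, $\nabla U$ and $\nabla L$ are bounded by $K$ and are $K$-Lipschitz.*

**Theorem 4.2.** *Let Assumptions 1–4 and condition (2) hold for the policies evaluated by MV-SPSA-AC. For all $n\ge1$, $\alpha,p>0$ and $N=m-k\ge1$,*

$$
\mathbb E\|\nabla L(\theta_R)\|^2\le C\Big(\frac1{n\alpha}+d\alpha+d^2p^2+\frac1{Np^2}\Big),\tag{4}
$$

*where $C$, given in Section 7.2, does not depend on $n,m,k,\alpha,p$ or $d$. In particular, take $\alpha=n^{-3/4}$, $p=n^{-1/4}$, $m=n$ and $k\le\kappa m$ for a fixed $\kappa<1$. Then*

$$
\mathbb E\|\nabla L(\theta_R)\|^2\le C\Big(1+d+d^2+\frac1{1-\kappa}\Big)\,n^{-1/4}.\tag{5}
$$

**Remark 1.** Inequality (5) is [SPJ, Theorem 4.3]. That statement leaves the tail index implicit, and its proof takes $m-k$ proportional to $m$, as in (5). We do not use the projection radius, total-variation and mixing conditions of [SPJ]. Their full-rank condition already follows from $\mu>0$.

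**Remark 2.** Changing only the actor step size to $\alpha=n^{-1/2}$ makes (4) of order $n^{-1/2}$. The algorithm uses $2nm$ transitions, so $O(\epsilon^{-4})$ transitions then suffice for $\mathbb E\|\nabla L(\theta_R)\|^2\le\epsilon$.

## 5 Concluding remarks

The guarantee for MV-SPSA-AC follows from two facts: the critic has mean-squared error $O(1/N)$, and the first two moments of the return have bounded Lipschitz gradients. We have not revisited the high-probability bounds of [SPJ] for projected TD, which play no part in their actor-critic theorem.

## References

- A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
- N. Bhavsar and Prashanth L.A. Non-asymptotic bounds for stochastic optimization with biased noisy gradient oracles. arXiv:2002.11440, 2020.
- S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.
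- C. Lakshminarayanan and C. Szepesvári. Linear stochastic approximation: How far does constant step-size and iterate averaging go? *AISTATS*, 2018.
- Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 2017.
- G. Patil, Prashanth L.A., D. Nagaraj and D. Precup. Finite time analysis of temporal difference learning with linear function approximation: Tail averaging and regularisation. *AISTATS*, 2023.
- B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 1992.
- Prashanth L.A. and M. Ghavamzadeh. Variance-constrained actor-critic algorithms for discounted and average reward MDPs. *Machine Learning*, 2016.
- [SPJ] T. Sangadi, Prashanth L.A. and K. Jagannathan. A finite-sample analysis of an actor-critic algorithm for mean-variance optimization in a discounted MDP. *Reinforcement Learning Journal*, 2025. Numbering follows arXiv:2406.07892.
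- N. Vijayan and Prashanth L.A. A policy gradient approach for optimization of smooth risk measures. *UAI*, 2023. Revised version, arXiv:2202.11046.
- R. Yuan, R. M. Gower and A. Lazaric. A general sample complexity analysis of vanilla policy gradient. *AISTATS*, 2022.

# Supplementary Materials

## 6 Proof of Theorem 3.1

**Step 1: Contraction.** For $y=(v,u)$, bounding each block of $M_t$ gives

$$
\|M_ty\|^2\le4B_v^4\|v\|^2+\big(2\gamma R_{\max}B_uB_v\|v\|+2B_u^2\|u\|\big)^2\le c\|y\|^2.
$$

For the cross term we used $4B_uB_v\|u\|\|v\|\le(B_u^2+B_v^2)\|y\|^2$. By (2),

$$
\mathbb E\|(I-\beta M_t)y\|^2\le(1-2\beta\mu+\beta^2c)\|y\|^2\le(1-\beta\mu)\|y\|^2.\tag{6}
$$

Set $\rho=\sqrt{1-\beta\mu}$ and $Q_{i,t}=(I-\beta M_{t-1})\cdots(I-\beta M_i)$, with $Q_{t,t}=I$. If $X$ is independent of the samples $i,i+1,\dots$, then applying (6) conditionally, one factor at a time, gives

$$
\|Q_{i,t}X\|_{L^2}\le\rho^{t-i}\|X\|_{L^2}.\tag{7}
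$$

**Step 2: Orthogonal decomposition.** Let $z_t=w_t-\bar w$ and $h_t=b_t-M_t\bar w$. Then $\mathbb Eh_t=0$ and $z_{t+1}=(I-\beta M_t)z_t+\beta h_t$. Expand this recursion and collect the terms containing each $h_j$:

$$
\sum_{t=k+1}^m z_t=\sum_{t=k+1}^mQ_{0,t}z_0+\beta\sum_{j=0}^{m-1}Y_j,\qquad
Y_j=\Big(\sum_{t=\max(j,k)+1}^mQ_{j+1,t}\Big)h_j.\tag{8}
$$

Condition on the samples after time $j$. This fixes the matrix in $Y_j$ and every $Y_l$ with $l>j$, while $h_j$ still has mean zero. Hence the $Y_j$ are orthogonal in $L^2$.

**Step 3: Summation.** By (7), $\|Y_j\|_{L^2}\le\sigma q_j$, where $q_j=\sum_{t=\max(j,k)+1}^m\rho^{t-1-j}$. Summing geometric series, first in $t$ and then in $j$, gives $q_j\le1/(1-\rho)$ and $\sum_jq_j\le N/(1-\rho)$. Thus $\sum_jq_j^2\le N/(1-\rho)^2$, and (8) yields

$$
N\,\|w_{k+1:m}-\bar w\|_{L^2}\le\frac{\rho^{k+1}\|z_0\|_{L^2}+\beta\sigma\sqrt N}{1-\rho}.
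$$

The theorem follows from $\rho\le e^{-\beta\mu/2}$ and $1-\rho\ge\beta\mu/2$. ∎

**Remark 3** (not needed for Theorem 4.2). The same argument gives the other two mean-squared bounds of [SPJ].

For the last iterate, take $k=m-1$. Then $\sum_jq_j^2\le1/(\beta\mu)$, so $\|z_m\|_{L^2}\le\rho^m\|z_0\|_{L^2}+\sigma\sqrt{\beta/\mu}$. Squaring gives their Theorem 3.1.

For regularized TD, $M_t$ becomes $M_t+\zeta I$, and their step size satisfies $\beta\|M_t+\zeta I\|^2\le\zeta$. So (6) and Steps 2–3 hold with $2\mu$ in place of $\mu>0$, around the regularized fixed point. That point differs from $\bar w$ by $\zeta(M+\zeta I)^{-1}M^{-1}\xi$, whose norm is at most $\zeta\|M^{-1}\|^2\|\xi\|$ because $\|(M+\zeta I)y\|\ge\|My\|$. Taking $\zeta=N^{-1/2}$ and using $(x+y+z)^2\le4x^2+4y^2+2z^2$ gives their Theorem 3.3.

## 7 Proofs for Section 4

### 7.1 Proof of Lemma 4.1

Let $P_\theta(\tau)$ be the probability of a finite trajectory $\tau=(s_0,a_0,\dots,s_{h-1},a_{h-1})$. Only its policy factors depend on $\theta$, so $\nabla P_\theta=P_\theta\Psi_\theta$, where $\Psi_\theta=\sum_{i<h}\psi_\theta(s_i,a_i)$. For any function $F$ of $\tau$, differentiating a finite sum gives

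$$
\nabla\mathbb E_\theta F=\mathbb E_\theta[F\Psi_\theta].
$$

Hence $\theta\mapsto\mathbb E_\theta F$ is Lipschitz with constant $hC_\psi\max|F|$. The same holds for vector-valued $F$, by pairing with unit vectors. Apply this to $F\Psi_{\theta'}$ with $\theta'$ fixed. For $|F|\le1$ we obtain

$$
\begin{aligned}
\|\nabla\mathbb E_\theta F-\nabla\mathbb E_{\theta'}F\|
&\le\|\mathbb E_\theta[F(\Psi_\theta-\Psi_{\theta'})]\|+\|\mathbb E_\theta[F\Psi_{\theta'}]-\mathbb E_{\theta'}[F\Psi_{\theta'}]\|\\
&\le(hL_\psi+h^2C_\psi^2)\,\|\theta-\theta'\|.
\end{aligned}
$$

Now expand

$$
J=\sum_{i\ge0}\gamma^i\,\mathbb E_\theta[r(s_i,a_i)],\qquad
U=\sum_{i,j\ge0}\gamma^{i+j}\,\mathbb E_\theta[r(s_i,a_i)r(s_j,a_j)],
$$

and use the bounds above with $h=i+1$ and $h=i+j+1$, respectively. Each value of $h$ occurs at most $h$ times. Both series and their termwise gradients therefore converge uniformly. Moreover, $J$, $U$, their gradients and the Lipschitz constants of their gradients are all bounded by

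$$
K_0=\max\{R_{\max},R_{\max}^2\}\sum_{h\ge1}h\gamma^{h-1}\big(1+hC_\psi+hL_\psi+h^2C_\psi^2\big)<\infty.
$$

Since $\nabla L=\lambda\nabla U-(1+2\lambda J)\nabla J$ and $0\le U-J^2\le K_0$, the constant $K=(2+\lambda)K_0+4\lambda K_0^2$ has all the stated properties. ∎

### 7.2 Proof of Theorem 4.2

We always have $\|\nabla L\|^2\le K^2$. If $Kd\alpha>1$ or $dp>1$, then (4) therefore holds for any $C\ge\max\{K^3,K^2\}$. So assume $Kd\alpha\le1$ and $dp\le1$.

**Step 1: Critic error.** Put $B=R_{\max}B_v+R_{\max}^2B_u$, so that $\|b_t\|\le B$. From $\mu\|\bar w\|^2\le\bar w^\top M\bar w=\bar w^\top\xi$ we get $\|\bar w\|\le B/\mu$. As $\|M_t\|\le\sqrt c$, we may take $\sigma=B(1+\sqrt c/\mu)$ for every evaluated policy.

Apply Theorem 3.1 conditionally on everything that precedes a critic call, and use Assumption 4. Each of $\hat J,\hat U,\hat J^+,\hat U^+$ then differs from the quantity it estimates by at most $K_1/\sqrt N$ in $L^2$, where

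$$
K_1=\frac{2\max\{B_v,B_u\}}{\mu}\Big(\frac{W+B/\mu}{\beta}+\sigma\Big).
$$

**Step 2: Error in the directional derivative.** Fix $t$, and evaluate $J$ and all gradients at $\theta_t$. Define

$$
\delta_0=\hat J-J,\qquad
\delta_J=\frac{\hat J^+-\hat J}{p}-\Delta^\top\nabla J,\qquad
\delta_U=\frac{\hat U^+-\hat U}{p}-\Delta^\top\nabla U.
$$

By Lemma 4.1, the first-order Taylor remainders of $J$ and $U$ for the increment $p\Delta$ are at most $Kdp^2/2$. Together with Step 1 and $\sqrt d\le1/p$, this gives

$$
\|\delta_J\|_{L^2},\ \|\delta_U\|_{L^2},\ 2\sqrt d\,\|\delta_0\|_{L^2}\ \le\ \eta:=\frac{Kdp}{2}+\frac{2K_1}{p\sqrt N}.
$$

Let $g=\Delta^\top\nabla L$. Expanding (3) gives $D=g+e_1+e_2$, where

$$
e_1=\lambda\delta_U-(1+2\lambda J)\delta_J-2\lambda\delta_0\,\Delta^\top\nabla J,\qquad e_2=-2\lambda\delta_0\delta_J.
$$

We have $|J|\le K$ and $|\Delta^\top\nabla J|\le K\sqrt d$. The triangle and Cauchy–Schwarz inequalities give

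$$
\|e_1\|_{L^2}\le(1+\lambda+3\lambda K)\,\eta,\qquad\sqrt d\;\mathbb E|e_2|\le\lambda\eta^2.\tag{9}
$$

**Step 3: Descent.** First remove $e_2$ using the fact that $L$ is $K$-Lipschitz. Then use the fact that $\nabla L$ is $K$-Lipschitz, together with $Kd\alpha\le1$:

$$
\begin{aligned}
L(\theta_{t+1})&\le L\big(\theta_t-\alpha(g+e_1)\Delta\big)+\alpha K\sqrt d\,|e_2|\\
&\le L(\theta_t)-\alpha g(g+e_1)+\tfrac\alpha2(g+e_1)^2+\alpha K\sqrt d\,|e_2|\\
&=L(\theta_t)-\tfrac\alpha2g^2+\tfrac\alpha2e_1^2+\alpha K\sqrt d\,|e_2|.
\end{aligned}
$$

Since $\Delta$ is independent of $\theta_t$ and $\mathbb E[\Delta\Delta^\top]=I$, we have $\mathbb Eg^2=\mathbb E\|\nabla L(\theta_t)\|^2$. Put $A=(1+\lambda+3\lambda K)^2+2\lambda K$. Taking expectations and using (9),

$$
\mathbb E\|\nabla L(\theta_t)\|^2\le\frac2\alpha\,\mathbb E\big[L(\theta_t)-L(\theta_{t+1})\big]+A\eta^2.
$$

Average over $t=1,\dots,n$, where $\theta_{n+1}$ is defined by one further iteration, for the analysis only. The sum telescopes, and $\sup L-\inf L\le K$ gives

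$$
\mathbb E\|\nabla L(\theta_R)\|^2\le\frac{2K}{n\alpha}+A\eta^2\le\frac{2K}{n\alpha}+A\Big(\frac{K^2d^2p^2}{2}+\frac{8K_1^2}{Np^2}\Big).
$$

This proves (4) with $C=2K+K^3+A(K^2+8K_1^2)$. Substituting $\alpha=n^{-3/4}$, $p=n^{-1/4}$ and $N\ge(1-\kappa)n$ gives (5). ∎
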